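\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pbar}{\overline{\mathbb{P}}}
\newcommand{\Ebar}{\overline{\mathbb{E}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\logit}{logit}

\title{Monitoring risk prediction algorithms when clinicians adapt:\\ exact exponents for the trade-off between audits and delay}
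\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deployed risk prediction algorithm can be monitored from its untreated patients if selection bias is absent or constant over time. We ask what monitoring costs when neither holds, because clinicians see unrecorded risk factors and revise their treatment rule in response to outcomes. The monitor may \emph{audit} patients, that is, assign them standard of care by design. We consider $T$ independent patients, one abrupt change with bounded likelihood ratio at a uniformly random time, and treatment rules that move in a closed convex class with total variation at most $T^\sigma$. For every audit budget $T^\beta$ with $0\le\sigma<\beta<1$, we determine the exact exponent of the minimax expected detection delay. One procedure attains it without knowing the distributions, the class or $\sigma$. It uses the confounded data only to decide when to audit. When a revision of the rule can conceal the change, there is a sharp threshold at $T^{1-(1-\sigma)\rho^*}$ audits, where $\rho^*$ is the worst-case fraction of the clinicians' information about the change that reaches the record. Above the threshold, the delay is polylogarithmic with high probability. Below it, no monitor improves on the exponent of a fixed audit schedule. In a logistic model with $\sigma=0$ and uninformative treated outcomes, the threshold exponent tends, as the shift shrinks, to the largest partial $R^2$ of the unrecorded factors among untreated patients.
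\end{abstract}

\section{Introduction}

A hospital that deploys a risk prediction algorithm needs to find out when the algorithm stops being accurate. The difficulty is that clinicians act on the predictions. A patient who receives prophylaxis no longer shows the outcome that was predicted, and the patients who remain on standard of care (SOC) are a selected group. This is the problem of confounding medical interventions (CMI). \citet{feng22} showed that the SOC patients still support valid monitoring under either of two conditions: treatment is unconfounded given the recorded variables, or the selection bias does not change over time.

To see how both conditions can fail, consider a risk calculator for postoperative nausea and a department that can give extra antiemetics to half of its patients. The anesthesiologists see a bedside sign that never enters the record. One day the underlying risk rises. After some unexpected cases they begin to reserve prophylaxis for patients with the sign. The treatment rate is unchanged, and the event rate among untreated patients returns to its old level. The calculator is now wrong, but the record looks as it did before.

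\citet[Section~5.5]{feng22} simulated a related scenario and observed a loss of power. They regarded the worst case, in which behavior and risk shift together, as improbable because clinicians would have to know the changepoint. They proposed randomization and additional data sources as directions for handling changes that treatment decisions hide. Both remedies are expensive, and withholding treatment can harm patients. The question is therefore how many patients must be audited if clinicians do not know the changepoint but can learn it from the patients they see.

We answer this question at the level of exponents, for general covariate and outcome spaces. The model has $T$ independent patients and one abrupt change, with bounded likelihood ratio, at a uniformly random time. The treatment rule stays in a closed convex class and has total variation at most $T^\sigma$. It may otherwise depend on unrecorded factors and past outcomes in any way. Call a rule \emph{maskable} if, after the change, some rule in the class reproduces its pre-change record distribution. We prove the following.
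\begin{enumerate}
\item \emph{Masking needs no knowledge of the changepoint} (Theorem~\ref{thm:passive}). Suppose the current rule is maskable and the clinicians learn strictly more about the change than the record shows. Then one data-driven revision can reduce the power of every passive monitor, asymptotically, to its false alarm rate.
\item \emph{The exact trade-off} (Theorem~\ref{thm:main}). With $T^\beta$ audits, $\sigma<\beta<1$, the minimax expected delay is $T^{(1-\beta-\zeta^*)_++o(1)}$, where $\zeta^*$ is the value of an explicit entropy program. A single procedure attains this exponent in every instance of the model.
\item \emph{A sharp threshold} (Theorem~\ref{thm:threshold}). If a maskable rule exists, the typical delay drops from $T^{1-\beta+o(1)}$ to a power of $\log T$ when $\beta$ crosses $1-(1-\sigma)\rho^*$. Here $\rho^*$ is a ratio of two Kullback--Leibler divergences.
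\item \emph{A closed form} (Theorem~\ref{thm:logit}). Take $\sigma=0$ and a small log odds shift, with uninformative treated outcomes and propensities in a band. The threshold is then $T^{R^2}$ audits, up to an error in the exponent that vanishes with the shift. Here $R^2$ is the largest partial $R^2$ of the unrecorded factors among SOC patients.
\end{enumerate}

The threshold comes from a race. Clinicians who can afford $T^\sigma$ revisions need a log likelihood ratio of about $(1-\sigma)\log T$ before they react. While they collect it, a fraction $\rho^*$ of it appears in the record. That trace is too weak to justify an alarm, since chance produces about $T^{1-(1-\sigma)\rho^*}$ traces of the same strength. A monitor that can audit after every such trace finds the change promptly. A monitor with a smaller budget cannot tell which trace to follow. All proofs are in the Appendix.

\section{Passive and audited monitoring}

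We first describe the data when the monitor only watches, and then add audits. Table~\ref{tab:symbols} collects the notation. We write $\mu f=\int f\,d\mu$ and $x_+=\max(x,0)$.

\subsection{The passive problem}

Patient $t=1,\dots,T$ has recorded covariates $X_t$, unrecorded covariates $U_t$, and potential outcomes $Y_t(0)$ under SOC and $Y_t(1)$ under intervention. All take values in standard Borel spaces. Patients are independent, with law $P_0$ for $t<\kappa$ and law $P_1$ for $t\ge\kappa$. The value $\kappa=\infty$ means no change. Performance is measured by the mean of $G(X,Y(0))$ for a known function $G$ with values in $[0,1]$. Examples are the Brier score of the algorithm and a rescaled calibration residual.

\begin{assumption}\label{as:change}
$|\log(dP_1/dP_0)|\le c_0$ for some finite $c_0$, and $\E_{P_1}G(X,Y(0))\ne\E_{P_0}G(X,Y(0))$.
\end{assumption}

A \emph{rule} is a measurable function $s(x,u)\in[0,1]$, the probability that the clinician proposes SOC. The distance $\|s-s'\|=\E_{P_0}|s(X,U)-s'(X,U)|$ is the fraction of patients whose treatment must change when $s$ is replaced by $s'$. The influence of the algorithm's predictions on treatment is part of the rule.

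A \emph{strategy} chooses the rule $s_t$ as a measurable function of a private random seed and all earlier covariates, proposals, audits and realized outcomes. In particular it sees the earlier $U_i$. It may be designed with knowledge of $P_0$, $P_1$ and the monitoring procedure. The same strategy is used for every $\kappa$, so clinicians can learn of the change only from data.

\begin{assumption}\label{as:rules}
All rules lie in a nonempty closed convex set $\cS$, and every strategy satisfies $\sum_{t=2}^T\|s_t-s_{t-1}\|\le V$ on every path.
\end{assumption}

The set $\cS$ may contain all rules, so positivity is not required. If $s_t(x,u)$ is monotone in $t$ for each $(x,u)$, as under steadily growing trust in the algorithm, the variation bound holds with $V=1$.

Let $A_t$ be the treatment received, with $A_t=0$ for SOC, and let $Y_t=Y_t(A_t)$. The clinician sees $W_t=(X_t,U_t,A_t,Y_t)$. The monitor sees the \emph{record} $O_t=(X_t,A_t,Y_t)$. Taking $Y(1)$ constant models the case where only SOC outcomes are available. A passive monitor is an alarm time $\tau$ based on the records.

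\subsection{The audited problem}

Now allow the monitor, after seeing $X_t$ and the proposed treatment, to \emph{audit} patient $t$ by setting $A_t=0$. Otherwise the proposal is followed. Audit and alarm decisions may be randomized and may use everything observed so far except the $U_i$.

Write $\PP_\kappa$ for the law of the data with changepoint $\kappa$. Write $\Pbar$ and $\Ebar$ for probability and expectation when $\kappa$ is uniform on $\{1,\dots,T\}$. The delay is $D=(\min(\tau,T)-\kappa)_+$. Fix $\alpha\in(0,1)$. A monitor is \emph{admissible} if, for every strategy, $\PP_\infty(\tau\le T)\le\alpha$ and the expected number of audits under $\PP_\infty$ is at most $B$. We study
\[
D^*(T,B,V)=\inf_{\text{admissible monitors}}\ \sup_{\text{strategies}}\ \Ebar D .
\]
The infimum includes monitors that know $P_0$, $P_1$ and $\cS$. These three objects are fixed as $T\to\infty$. Unless stated otherwise, Assumptions~\ref{as:change} and~\ref{as:rules} hold and
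\[
B=T^\beta,\qquad V=T^\sigma,\qquad 0\le\sigma<\beta<1 .
\]

\section{Masking}

\subsection{Maskable rules and the information ratio}

For an unaudited patient from $P_j$ treated according to rule $s$, let $P_{j,s}$ be the law of $W$ and $Q_{j,s}$ the law of $O$. Both are affine in $s$. For any law $\mu$ of $W$, let $\mu^O$ be the induced law of $O$. Let $L(x,u,a,y)$ be the log likelihood ratio of $(X,U,Y(a))$ under $P_1$ against $P_0$. Then $|L|\le c_0$, and $dP_{1,s}=e^L\,dP_{0,s}$ for every $s$.

A rule $s\in\cS$ is \emph{maskable} if $Q_{1,s'}=Q_{0,s}$ for some $s'\in\cS$. It is \emph{blind} if $Q_{1,s}=Q_{0,s}$, which can happen when the change affects only patients who are always treated. Let $\cS^*$ be the set of maskable rules. Define
\[
\rho(s)=\frac{\KL(Q_{1,s}\|Q_{0,s})}{\KL(P_{1,s}\|P_{0,s})}\in[0,1],
\qquad
\rho^*=\inf_{s\in\cS^*}\rho(s),
\]
with $\rho(s)=0$ for blind rules.

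\begin{example}\label{ex:nausea}
Let $X$ and $Y(1)$ be constant and let $U$ be a fair coin. The risks under SOC for $U=0,1$ move from $(0.1,0.5)$ to $(0.2,0.6)$. Before the change, the unconfounded rule $s=(1/2,1/2)$ leaves half of the patients untreated, with event rate $0.3$. After the change, $s'=(3/4,1/4)$ gives the same two numbers. If $\cS$ is the segment from $s$ to $s'$, then $\cS^*=\{s\}$ and $\rho^*\approx0.70$. The revision is clinically sensible, since it moves a fixed supply of treatment toward the patients at higher risk.
\end{example}

\begin{example}
Suppose outcomes are binary and treatment multiplies the risk given $(X,U)$ by the same constant $b>0$ under both laws. Then $(1-A)Y+AY/b$ has mean $\E Y(0)$ under every rule. If that mean changes, no rule is maskable.
\end{example}

\subsection{Failure of passive monitoring}

\begin{theorem}\label{thm:passive}
Let $s$ be maskable with $\rho(s)<1$. There are strategies, one for each $T$, that start from $s$ and revise the rule at most once, such that without audits the law of $(O_1,\dots,O_T)$ under $\Pbar$ is within $o(1)$ of $Q_{0,s}^{\otimes T}$ in total variation. Hence every passive monitor with false alarm probability at most $\alpha$ under the constant rule $s$ satisfies $\Pbar(\tau\le T)\le\alpha+o(1)$.
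\end{theorem}

The strategy switches rules when a moving sum of $L(W_t)$ crosses a threshold. When there is no change it never switches, with probability tending to one. Thus a clinic can have constant selection bias for as long as the algorithm works and lose that property just when the algorithm fails. The theorem applies to every passive procedure, including the score-based CUSUM of \citet{feng22}. It does not conflict with their guarantees, which assume that ignorability continues after the change.

\section{The audit-triggering chart}

The procedure gives the two kinds of data different jobs. Alarms rest on audited patients alone, so confounding cannot cause a false alarm. The confounded records feed a scan statistic that decides when to audit. Its control limit is set by the audit budget and is far lower than a limit for alarms would be.

\subsection{The procedure}

Set
\[
\ell=\lceil\log T\rceil,\quad \eta=1/\ell,\quad n=\ell^2,\quad m=\ell^4,\quad K=\lfloor B/(2m)\rfloor,\quad h=\log(T/B)+\ell^{2/3}.
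\]
Fix a refining sequence of finite partitions of the record space that starts from the trivial partition and generates the $\sigma$-field. Let $\cP_T$ be the finest of its first $\ell$ members that has at most $\sqrt\ell$ cells. For a window $[u,t]$, let $N_c$ count the records in cell $c\in\cP_T$, and put
\begin{equation}\label{eq:chart}
q_u(c)=\eta+\frac1m\sum_{i=u-m}^{u-1}\one\{O_i\in c\},
\qquad
\psi(u,t)=\sum_{c\in\cP_T}N_c\log\frac{N_c}{(t-u+1)\,q_u(c)} .
\end{equation}
The chart statistic $C(t)$ is the maximum of $\psi(u,t)$ over all $u>m$ with $t-n<u\le t$ such that no patient in $[u-m,t]$ was audited. An empty maximum is $-\infty$.

\begin{algorithm}[h]
\caption{The audit-triggering chart}\label{alg}
A \emph{batch} consists of $m$ consecutive audited patients. Batches may overlap.
\begin{enumerate}
\item Start a scheduled batch at each time $1+j\lceil T/K\rceil$, for $j=0,\dots,K-1$.
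\item If $C(t)\ge h$ and fewer than $K$ triggered batches have started, start a triggered batch at time $t+1$.
\item When a batch ends, fire an alarm if its average of $G(X_i,Y_i)$ differs from the average in the first batch by more than $2\eta$.
\end{enumerate}
\end{algorithm}

The procedure does not depend on $P_0$, $P_1$, $\cS$ or $V$. Its basic guarantees hold even if Assumption~\ref{as:rules} fails.

\begin{proposition}\label{prop:safe}
Suppose $K\ge1$. For arbitrary clinician behavior, Algorithm~\ref{alg} audits at most $B$ patients and has false alarm probability at most $2Te^{-2\ell^2}$. If the mean of $G$ changes by more than $4\eta$ and $\kappa>m$, then $D\le\lceil T/K\rceil+m$ with probability at least $1-2Te^{-2\ell^2}$.
\end{proposition}

So the schedule alone gives delay $T^{1-\beta+o(1)}$. We next determine how much the confounded records add.

\subsection{The optimal trade-off}

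For a rule $s$ that is not blind, define
\begin{equation}\label{eq:zeta}
\zeta(s)=\inf\Big\{\max\big[\lambda\,\KL(\mu\|P_{1,s}),\ 1-\sigma-\lambda\,\mu L\big]\ :\ \lambda\,\KL(\mu^O\|Q_{0,s})\le1-\beta\Big\},
\end{equation}
where $\lambda>0$ and $\mu$ ranges over laws of $W$. Set $\zeta(s)=0$ for blind rules. Let $\zeta^*=\inf_{s\in\cS^*}\zeta(s)$, with $\zeta^*=\infty$ if $\cS^*$ is empty. The choice $\mu=P_{1,s}$ and $\lambda=(1-\beta)/\KL(P_{1,s}\|P_{0,s})$ shows that
\begin{equation}\label{eq:range}
0\le\zeta(s)\le\beta-\sigma .
\end{equation}

The program describes the most likely way to escape the chart. The first $\lambda\log T$ patients after the change resemble a sample from $\mu$, and then the clinician reacts. The constraint says that their records are too ordinary to be audited. The first term in the maximum is the cost of drawing such a sample. The second limits how often the clinician can react to it, since the same pattern also occurs without a change.

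\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:change} and~\ref{as:rules}, for all $0\le\sigma<\beta<1$,
\[
\lim_{T\to\infty}\frac{\log\{1+D^*(T,T^\beta,T^\sigma)\}}{\log T}=(1-\beta-\zeta^*)_+ .
\]
Algorithm~\ref{alg} attains this exponent for every $P_0$, $P_1$, $\cS$ and $\sigma<\beta$.
\end{theorem}

\begin{theorem}\label{thm:threshold}
In the setting of Theorem~\ref{thm:main}, suppose $\cS^*$ is nonempty and put $\beta_c=1-(1-\sigma)\rho^*$.
\begin{enumerate}
\item[(i)] If $\beta>\beta_c$, Algorithm~\ref{alg} satisfies $\Pbar(D\le2\ell^4)\to1$ uniformly over strategies.
\item[(ii)] If $\beta<\beta_c$, then for every $\varepsilon>0$ there are strategies under which every admissible monitor satisfies $\Pbar(D\ge T^{1-\beta-\varepsilon})\ge1-\alpha-o(1)$.
\end{enumerate}
If $\cS^*$ is empty, the conclusion of (i) holds for all $\beta>\sigma$.
\end{theorem}

In Example~\ref{ex:nausea} with $V=1$, the threshold is about $T^{0.30}$ audits. The lower bounds use only the times at which audits occur. They therefore also hold for other kinds of audit, such as a chart review that recovers $U$, or an oracle that says whether the change has happened.

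One can also count audited patients and patients exposed to the decayed algorithm together.

\begin{corollary}\label{cor:cost}
Let $V=1$, and write $\zeta^*(\beta)$ to show the dependence on $\beta$. Then
\[
\inf_{B\ge1}\{B+D^*(T,B,1)\}=T^{g+o(1)},
\qquad
g=\inf_{0<\beta<1}\max\{\beta,\,1-\beta-\zeta^*(\beta)\}.
\]
If no rule is maskable, then $g=0$. Otherwise $1/3\le g\le1/2$.
\end{corollary}

In the absence of blind rules, the polynomial cost is caused by the clinicians' response to data. Changes in trust that follow their own schedule cost almost nothing, which is a precise form of the intuition in \citet{feng22}.

\begin{proposition}\label{prop:fixed}
Suppose $\cS$ contains no blind rule. Then Algorithm~\ref{alg} has $\Ebar D\le T^{o(1)}$ uniformly over nonrandom sequences $(s_t)$ that satisfy Assumption~\ref{as:rules}.
\end{proposition}

\section{Shifts on the log odds scale}

We now evaluate the exponents for a logistic shift, a standard model of calibration decay.

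\begin{assumption}\label{as:logit}
For some $c>0$ the following hold.
\begin{enumerate}
\item[(a)] The law of $(X,U)$ does not change. Given $X$, the outcome $Y(1)$ is independent of $(U,Y(0))$ and its law does not change.
\item[(b)] $Y(0)$ is binary. Its risk $p(X,U)\in[c,1-c]$ changes to $p_\delta$, where $\logit p_\delta=\logit p+\delta z(X)$. The function $z$ satisfies $|z|\le1$ and is not almost surely zero.
\item[(c)] $\Var\{p(X,U)\mid X\}\ge c$ almost surely.
\item[(d)] $\cS=\{s:s_-\le s\le s_+\}$ for rules with $s_-\ge c$ and $s_+-s_-\ge c$.
\end{enumerate}
\end{assumption}

For an algorithm $\hat f$ with values in $[0,1]$, we monitor $G=\{1+z(X)(Y-\hat f(X))\}/2$. Assumption~\ref{as:change} then holds for every $\delta\ne0$. Computing all moments under $P_{0,s}$, define
\[
R_s^2(x)=\frac{\Var(p\mid X=x,A=0)}{\Var(Y\mid X=x,A=0)},
\qquad
v_s(x)=\E\{p(1-p)\mid X=x,A=0\}.
\]
Thus $R_s^2(x)$ is the share of outcome variance that $U$ explains among SOC patients with covariates $x$. Its relevant average and worst case are
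\[
R_s^2=\frac{\E\{z(X)^2v_s(X)R_s^2(X)\mid A=0\}}{\E\{z(X)^2v_s(X)\mid A=0\}},
\qquad
R^2=\sup_{s\in\cS}R_s^2 .
\]

\begin{theorem}\label{thm:logit}
Under Assumption~\ref{as:logit}, $\cS^*$ is nonempty for all sufficiently small $\delta\ne0$. As $\delta\to0$,
\[
\rho^*\to1-R^2,
\qquad
\zeta^*\to\Big(\sqrt{(1-R^2)(\beta-\sigma)}-R\sqrt{1-\beta}\Big)_+^2 .
\]
In particular, for $\sigma=0$ we have $\beta_c\to R^2$ and
\[
g\to
\begin{cases}
\dfrac{1-R^2}{3-2\sqrt2\,R}, & R^2\le1/2,\\[2ex]
1/2, & R^2\ge1/2 .
\end{cases}
\]
\end{theorem}

The exponents are limits as $T\to\infty$, so the limit in $\delta$ is taken second. For $R^2=0.1$, the limiting threshold for prompt detection is $T^{0.1}$ audits. The least total cost is larger, about $T^{0.43}$, because the rare changes that escape the chart stay hidden for a long time. Once $R^2\ge1/2$, the limiting exponent of the total cost equals that of a fixed schedule.

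\section{Related work}

The closest work is \citet{feng22}, whose setting and sensitivity analysis prompted our question. \citet{feng23} compare observational and randomized monitoring designs in a case study, assuming conditional exchangeability for the observational ones. \citet{holdout} optimize the size of holdout sets for updating a risk score under continuous drift, with holdouts taken on a regular schedule. \citet{shi26} use proxies to handle unmeasured confounding when estimating the effect of a deployed AI tool. Partial $R^2$ is a familiar sensitivity parameter for bias \citep{cinelli}. In Theorem~\ref{thm:logit} it determines a sample size exponent.

Sampling sparsely until a chart becomes suspicious is the idea behind data-efficient change detection \citep{banerjee}. Recent work studies risk monitoring with selectively acquired labels \citep{cao26}, and audits that buy extra measurements while the best predictor switches over time \citep{wu27}. Our problem adds a free data stream whose bias is controlled by a better-informed party. Process engineers have long known that feedback adjustment can conceal a disturbance from a control chart \citep{box}. We know of no earlier result that gives the optimal amount of auditing when the controller must itself learn the changepoint.

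Our methods draw on information theory. A signal at an unknown time must last a logarithmic number of steps to be found \citep{chandar,ebrahimzadeh}, and averaging over its position can make it undetectable \citep{bash}. Lemma~\ref{lem:hide} uses that averaging idea. Here the duration and the distribution of the signal are both selected by the clinician's stopping rule. \citet{niesen} study how well one observer can track a stopping time defined by another's data. The statistic \eqref{eq:chart} adapts the test of \citet{hoeffding}, and Lemma~\ref{lem:entropy} adapts a conditioning argument of \citet{csiszar} to adaptively chosen rules.

\section{Discussion}

In the model studied here, ignorability can be replaced by audits, and the exponent of the required number can be computed. What matters is whether the change can be masked, how much clinicians can revise their practice, and how much of their information reaches the record. The last point gives a reason to record more of what clinicians see. Even if some confounding remains, recording another variable can only increase $\rho(s)$ and shrink $\cS^*$, so it can only lower the threshold.

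The results have limits. They determine exponents, and the tuning of Algorithm~\ref{alg} was chosen for the proofs. Practical use would need shorter windows and calibration by simulation, which we have not done. The lower bounds concern worst-case strategies that restore the record distribution exactly, and they do not predict how a particular clinic will behave. Gradual decay, delayed outcomes and the behavior at $\beta=\beta_c$ on scales finer than exponents remain open.

\appendix

\begin{table}[h]
\centering
\caption{Notation}\label{tab:symbols}
\begin{tabular}{ll}
\toprule
$T,\ \kappa,\ \tau,\ D$ & Horizon, changepoint, alarm time, delay\\
$B=T^\beta,\ V=T^\sigma$ & Audit budget, variation budget of the rule\\
$\cS,\ \cS^*$ & Allowed rules, maskable rules\\
$P_{j,s},\ Q_{j,s}$ & Laws of the clinician's data $W$ and the record $O$\\
$L$ & Log likelihood ratio of $W$\\
$\rho^*,\ \zeta^*$ & Information ratio, exponent of escaping the chart\\
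$\ell,\ \eta,\ n,\ m$ & $\lceil\log T\rceil$, $1/\ell$, $\ell^2$, $\ell^4$\\
$K,\ h$ & Number of batches of each kind, control limit\\
\bottomrule
\end{tabular}
\end{table}

\section{Proofs of the lower bounds}\label{app:lower}

Fix $s,s'\in\cS$ with $Q_{1,s'}=Q_{0,s}=:Q$. Fix $\gamma\in(0,1-\sigma]$ and let $H=\lfloor T^\gamma\rfloor$.

\subsection{A family of strategies}

Divide time into $\lfloor T/H\rfloor$ periods of length $H$. The rule is held fixed on any leftover patients. A strategy is specified by a length $r=O(\ell)$, a collection of windows of $r$ consecutive positions within a period, and a function $\varphi(w_1,\dots,w_r)\in[0,1]$.

The clinician starts each period with rule $s$. At the end of each window that contains no audited patient, if she has not yet reacted in this period, she \emph{reacts} with probability $\varphi$ evaluated on that window. After reacting she uses $s'$ for the rest of the period. Once she has changed rule $\lfloor V\rfloor$ times in total, she freezes the rule and stops reacting. Since $\|s-s'\|\le1$, Assumption~\ref{as:rules} holds.

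Call a period \emph{fresh} if it starts with the rule equal to $s$ and not frozen. Let $\Pi_k$ be the law of the $H$ records of a fresh period run without audits, when the change occurs at position $k$. Let $\Pi_\infty$ be that law without a change.

\begin{lemma}\label{lem:hide}
Suppose that for some fixed $\varepsilon>0$,
\begin{equation}\label{eq:rare}
P_{0,s}^{\otimes r}\varphi\le T^{\sigma-1-\varepsilon}.
\end{equation}
Let $\cI\subset[1,H-H/\ell]$ be a set of at least $H/(2r)$ positions. For $k\in\cI$, let $\Lambda_k$ be a function of the records at distance less than $r$ from $k$. Suppose that $0\le\Lambda_k\le rT^{\gamma-\varepsilon}$, and that the $\Lambda_k$ have a common $Q^{\otimes H}$-mean that tends to one. Suppose finally that for some $\pi=\pi_T\in(0,1]$ and all events $E$,
\begin{equation}\label{eq:dom}
\Pi_k(E)\ge \pi\,\{Q^{\otimes H}(\Lambda_k\one_E)-T^{-\varepsilon}\}.
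\end{equation}
Then, uniformly in $E$,
\begin{equation}\label{eq:mix}
\frac1{|\cI|}\sum_{k\in\cI}\Pi_k(E)\ge \pi\,\{Q^{\otimes H}(E)-o(1)\}.
\end{equation}
If also $\gamma<1-\beta$, then uniformly over admissible monitors,
\begin{equation}\label{eq:late}
\Pbar(D\ge H/\ell)\ge \pi\,\frac{|\cI|}{H}\,\{1-\alpha-o(1)\}.
\end{equation}
\end{lemma}

\begin{proof}
Under $Q^{\otimes H}$, the variables $\Lambda_k$ and $\Lambda_{k'}$ are independent when $|k-k'|\ge2r$. Every other covariance is $O(rT^{\gamma-\varepsilon})$. The average of the $\Lambda_k$ therefore has variance $O(r^2T^{\gamma-\varepsilon}/|\cI|)=o(1)$, so it tends to one in $L^1$. Averaging \eqref{eq:dom} gives \eqref{eq:mix}.

By \eqref{eq:rare}, the expected number of reactions under $\PP_\infty$ is at most $VT^{-\varepsilon}$. A period preceded by $j$ reactions is fresh if $2j<\lfloor V\rfloor$. A period that is not fresh thus requires at least $V/4$ reactions. By Markov's inequality, all periods are fresh with $\PP_\infty$-probability $1-o(1)$. Also $\|\Pi_\infty-Q^{\otimes H}\|_{\TV}\le HT^{\sigma-1-\varepsilon}\le T^{-\varepsilon}$.

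Let $E_i$ be the event that period $i$ is fresh, that it contains no audit, and that no alarm has been fired by its end. Each period with an audit uses at least one unit of the budget. So the average of $\PP_\infty(E_i)$ over $i$ is at least
\[
1-\alpha-B/\lfloor T/H\rfloor-o(1)=1-\alpha-o(1).
\]
Condition on the data before period $i$ and on the monitor's random seed. Their law is the same under $\PP_\infty$ and under $\PP_\kappa$ for every $\kappa$ in the period. Until its first audit in the period, the monitor sees exactly the data of the run without audits. Hence, given a past for which the period is fresh, $E_i$ is the event that the records of that run fall in a fixed set. By \eqref{eq:mix} and the bound on $\Pi_\infty$,
\[
\frac1{|\cI|}\sum_{k\in\cI}\PP_{(i-1)H+k}(E_i)\ge \pi\,\{\PP_\infty(E_i)-o(1)\}.
\]
On $E_i$ the delay is at least $H-k\ge H/\ell$. Complete periods cover a fraction $1-o(1)$ of all times, so averaging over $i$ gives \eqref{eq:late}.
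\end{proof}

\subsection{Reacting to typical evidence}

\begin{lemma}\label{lem:typical}
If $(1-\sigma)\rho(s)<\gamma$, the hypotheses of Lemma~\ref{lem:hide} can be met with $\pi=1$ and $|\cI|/H\to1$.
\end{lemma}

\begin{proof}
For blind $s$, take $r=1$, $\varphi=0$ and $\Lambda_k=1$. Otherwise choose $\lambda,\varepsilon>0$ with
\[
\lambda\,\KL(P_{1,s}\|P_{0,s})>1-\sigma+\varepsilon,
\qquad
\lambda\,\KL(Q_{1,s}\|Q)<\gamma-\varepsilon .
\]
Let $r=\lceil\lambda\log T\rceil$, use all windows of length $r$, and let $\cI$ consist of the integers in $[r,H-H/\ell]$. Put $\varphi=\one\{\sum_iL(w_i)\ge(1-\sigma+\varepsilon)\log T\}$. Since $P_{0,s}e^L=1$, Markov's inequality gives \eqref{eq:rare}.

Fix $k\in\cI$. Generate independent $\tilde W_i$ under the constant rule $s$ with a change at $k$, and call their records $\tilde O_i$. Let $J$ be the first position $t\ge k$ at which the window ending at $t$ has $\varphi=1$. Consider the sequence $\tilde O_1,\dots,\tilde O_J$ followed by independent draws from $Q$. It can be coupled to agree with the actual records unless a window ending before $k$ has $\varphi=1$. That has probability at most $T^{-\varepsilon}$.

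Write $M_t(o)=\prod_{i=k}^t(dQ_{1,s}/dQ)(o_i)$. Restrict the law of the constructed sequence to the event $\{J<k+r,\ M_J(\tilde O)\le T^{\gamma-\varepsilon}\}$. Its density with respect to $Q^{\otimes H}$ is
\[
\Lambda_k(o)=\sum_{t=k}^{k+r-1}M_t(o)\,\one\{M_t(o)\le T^{\gamma-\varepsilon}\}\,
\Pr\big(J=t\mid \tilde O_i=o_i,\ k-r<i\le t\big).
\]
Here we used that $\{J=t\}$ depends only on the $\tilde W_i$ with $k-r<i\le t$. This function has the required bound and range of dependence, and it satisfies \eqref{eq:dom}. Its mean does not depend on $k$. By the strong law of large numbers, with probability tending to one the window $[k,k+r-1]$ has $\varphi=1$ and $\max_{k\le t<k+r}M_t(\tilde O)\le T^{\gamma-\varepsilon}$. So the mean tends to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:passive}]
Apply Lemma~\ref{lem:typical} with $\sigma=0$ and $\gamma=1$. There is one period and at most one revision. Since $|\cI|/T\to1$ and \eqref{eq:mix} holds uniformly over events, the total variation distance tends to zero.
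\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(ii)]
Choose $s\in\cS^*$ with $(1-\sigma)\rho(s)<1-\beta$. Apply Lemma~\ref{lem:typical} and \eqref{eq:late} with $\gamma$ sufficiently close to $1-\beta$ from below.
\end{proof}

\subsection{Reacting to atypical evidence}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
It suffices to prove that the lower limit is at least $1-\beta-\zeta(s)$ for each $s\in\cS^*$. For blind $s$ this follows from Lemma~\ref{lem:typical} and \eqref{eq:late}.

Otherwise fix $\zeta>\zeta(s)$, and take $(\lambda,\mu)$ feasible in \eqref{eq:zeta} with objective below $\zeta$. Decreasing $\lambda$ slightly makes the constraint strict. For any $\gamma<1-\beta$ close enough to $1-\beta$, there is then $\varepsilon>0$ with
\[
\lambda\,\KL(\mu\|P_{1,s})<\zeta,\qquad
\lambda\,\mu L>1-\sigma-\zeta+\varepsilon,\qquad
\lambda\,\KL(\mu^O\|Q)<\gamma-\varepsilon .
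\]
Let $r=\lceil\lambda\log T\rceil$. Let $\mathcal T$ be the set of $(w_1,\dots,w_r)$, with records $o_1,\dots,o_r$, for which
\[
\prod_i\frac{d\mu}{dP_{1,s}}(w_i)\le T^\zeta,\qquad
\prod_ie^{L(w_i)}\ge T^{1-\sigma-\zeta+\varepsilon},\qquad
\prod_i\frac{d\mu^O}{dQ}(o_i)\le T^{\gamma-\varepsilon}.
\]
The law of large numbers gives $\mu^{\otimes r}(\mathcal T)\to1$. Use consecutive disjoint windows, let $\cI$ be their starting positions up to $H-H/\ell$, and put
\[
\varphi=T^{-\zeta}\,\one_{\mathcal T}\prod_i\frac{d\mu}{dP_{1,s}}(w_i)\le1 .
\]
Then $P_{0,s}^{\otimes r}\varphi=T^{-\zeta}\mu^{\otimes r}\big(\one_{\mathcal T}\prod_ie^{-L(w_i)}\big)\le T^{\sigma-1-\varepsilon}$, which is \eqref{eq:rare}.

Suppose the change occurs at $k\in\cI$, and restrict to the event that the clinician first reacts at the end of the window starting at $k$. The resulting measure is a product of three factors. The earlier records have law $Q^{\otimes(k-1)}$ less a measure of mass at most $T^{-\varepsilon}$. The window has measure $T^{-\zeta}\one_{\mathcal T}\mu^{\otimes r}$. The later records are independent with law $Q$.

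Let $\Lambda_k$ be the density of the record marginal of $\one_{\mathcal T}\mu^{\otimes r}$ with respect to $Q^{\otimes r}$. It is at most $T^{\gamma-\varepsilon}$, its mean tends to one, and \eqref{eq:dom} holds with $\pi=T^{-\zeta}$. By \eqref{eq:late}, $\Ebar D\ge T^{\gamma-\zeta-o(1)}$. Now let $\gamma\uparrow1-\beta$ and then $\zeta\downarrow\zeta(s)$.
\end{proof}

\section{Proofs for the audit-triggering chart}\label{app:upper}

For the analysis, let Algorithm~\ref{alg} continue to time $T$ after an alarm. Let $\cF_t$ be generated by the clinician's seed and her observations through time $t$. The rule $s_t$ and the decision to audit patient $t$ are $\cF_{t-1}$-measurable. On $\cF_t$,
\begin{equation}\label{eq:lr}
\frac{d\PP_\kappa}{d\PP_\infty}=\exp\sum_{i=\kappa}^tL(W_i).
\end{equation}
Write $V_{a,b}=\sum_{a<i\le b}\|s_i-s_{i-1}\|$, with the sum restricted to $2\le i\le T$. For a finite partition $\cP$ and a nonnegative vector $q$, put $\KL_\cP(\mu^O\|q)=\sum_{c\in\cP}\mu^O(c)\log\{\mu^O(c)/q(c)\}$. A window of a given length $j\le n$ has at most
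\[
\Gamma=(n+1)^{\sqrt\ell}=\exp\{o(\ell^{2/3})\}
\]
possible count vectors. All bounds below are uniform over strategies.

\subsection{Validity and the number of triggers}

\begin{proof}[Proof of Proposition~\ref{prop:safe}]
There are at most $2K$ batches, and $2Km\le B$. The variables $G(X_i,Y_i(0))$ are independent whatever the clinician does. Consider all intervals of length $m$ that lie entirely before $\kappa$ or entirely from $\kappa$ onward. By Hoeffding's inequality, with probability at least $1-2Te^{-2\ell^2}$ every such interval has an average within $\eta$ of its mean.

On this event there is no alarm if $\kappa=\infty$. If $m<\kappa\le T$ and the mean changes by more than $4\eta$, every completed batch that starts at or after $\kappa$ fires an alarm. Within $\lceil T/K\rceil+m$ steps of $\kappa$, either such a scheduled batch is completed or the horizon is reached.
\end{proof}

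\begin{lemma}\label{lem:cap}
For large $T$, the following hold with $\PP_\infty$-probability at least $1-T^{-2}$.
\begin{enumerate}
\item[(i)] Whenever $m<u\le t$, no patient in $[u-m,u-1]$ is audited, and $V_{u-m,t}\le\eta/2$, we have
\begin{equation}\label{eq:base}
Q_{0,s_i}(c)\le q_u(c)\le Q_{0,s_i}(c)+2\eta\qquad\text{for all }c\in\cP_T\text{ and }u\le i\le t.
\end{equation}
\item[(ii)] Fewer than $K$ times $t$ have $C(t)\ge h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply the Azuma--Hoeffding inequality to the martingale differences
\[
\one\{i\text{ is unaudited}\}\,\big(\one\{O_i\in c\}-Q_{0,s_i}(c)\big).
\]
Outside an event of probability $2T\sqrt\ell\,e^{-\ell^2/2}$, all their averages over $m$ consecutive times are at most $\eta/2$ in absolute value. Since $|Q_{0,s}(c)-Q_{0,s'}(c)|\le\|s-s'\|$, this gives (i).

Let $F_u$ be the event that for some $t\in[u,u+n-1]$, no patient in $[u,t]$ is audited, \eqref{eq:base} holds, and $\psi(u,t)\ge h$. Condition on $\cF_{u-1}$ and fix $j=t-u+1$. A given cell sequence $c_1,\dots,c_j$ occurs, together with the first two requirements, with probability at most $\prod_iq_u(c_i)$. At most $\prod_c(j/N_c)^{N_c}$ sequences have counts $(N_c)$. So a count vector has probability at most $e^{-\psi}$, and
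\[
\PP_\infty(F_u\mid\cF_{u-1})\le a:=n\Gamma e^{-h},
\qquad
Ta=B\exp\{-(1+o(1))\ell^{2/3}\}=o(K/n^2).
\]
We have $F_u\in\cF_{u+n-1}$. Therefore the number $Z$ of events $F_u$ that occur in one residue class modulo $n$ satisfies $\E_\infty e^Z\le e^{2Ta}$. Since $K=T^{\beta-o(1)}$, Markov's inequality shows that all $n$ classes have $Z\le K/(4n^2)$, except with probability smaller than any power of $1/T$.

Each $u$ serves at most $n$ times $t$. Given (i), at most $K/4$ times therefore have both $C(t)\ge h$ and $V_{t-m-n,t}\le\eta/2$. At most $2(m+n)V/\eta=o(K)$ times have $V_{t-m-n,t}>\eta/2$. This gives (ii).
\end{proof}

\subsection{Two entropy lemmas}

\begin{lemma}\label{lem:entropy}
Work under $\PP_\kappa$, conditionally on $\cF_{\kappa-1}$. Let $E$ be an event of probability $\pi>0$ on which patients $\kappa,\dots,\kappa+j-1$ are unaudited. Let $I$ be an independent uniform index among these times. Let $\mu$ be the law of $W_I$ given $E$, and let $\bar s=\E(s_I\mid E)$. Then $\bar s\in\cS$ and $j\,\KL(\mu\|P_{1,\bar s})\le\log(1/\pi)$.
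\end{lemma}

\begin{proof}
The rule $\bar s$ lies in $\cS$ because $\cS$ is closed and convex. The law conditioned on $E$ has divergence $\log(1/\pi)$ from the original law. Let $\mu_i$ be the law of $W_i$ given $\cF_{i-1}$ and $E$. The chain rule and data processing give
\[
\log(1/\pi)\ge\sum_{i=\kappa}^{\kappa+j-1}\E\{\KL(\mu_i\|P_{1,s_i})\mid E\}.
\]
The claim follows because $\KL$ is jointly convex and $s\mapsto P_{1,s}$ is affine.
\end{proof}

The set $\cS$ is closed, bounded and convex in $L^2(P_0)$, so it is weakly sequentially compact. For bounded measurable $f$, the map $s\mapsto P_{j,s}f$ is weakly continuous, by Assumption~\ref{as:change}. Passing to subsequences of pairs $(s,s')$ shows that $\cS^*$ is weakly sequentially closed.

\begin{lemma}\label{lem:compact}
Let $s_k,\bar s_k\in\cS$, and let $\mu_k$ be laws of $W$. Let $\cP^k$ be members of the refining sequence with index tending to infinity. Let $q^k$ be nonnegative vectors with $\sum_{c\in\cP^k}|q^k(c)-Q_{0,s_k}(c)|\to0$. Suppose that
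\[
\limsup_k\KL(\mu_k\|P_{1,\bar s_k})\le a<\infty,
\qquad
\limsup_k\KL_{\cP^k}(\mu_k^O\|q^k)\le b .
\]
Then along a subsequence, $s_k\to s$ and $\bar s_k\to\bar s$ weakly in $\cS$, and there is a law $\mu$ with $\mu_kf\to\mu f$ for all bounded measurable $f$. Moreover $\KL(\mu\|P_{1,\bar s})\le a$ and $\KL(\mu^O\|Q_{0,s})\le b$.
\end{lemma}

\begin{proof}
Let $\nu$ be the sum of the laws $P_{1,s}$ for the constant rules $s\equiv0$ and $s\equiv1$. Then $P_{1,\bar s_k}\le\nu$. Data processing gives, for every measurable $E$,
\[
\mu_k(E)\log\{1/\nu(E)\}\le\KL(\mu_k\|P_{1,\bar s_k})+\log2 .
\]
So the densities $d\mu_k/d\nu$ are uniformly integrable for large $k$, and the Dunford--Pettis theorem supplies $\mu$. The first bound passes to the limit by the variational formula
\begin{equation}\label{eq:dv}
\KL(\mu\|P)=\sup_{f\text{ bounded}}\{\mu f-\log Pe^f\}.
\end{equation}
For the second, fix a member $\cP$ of the refining sequence. By the log-sum inequality, merging the cells of $\cP^k$ into those of $\cP$ does not increase the divergence. The merged masses converge to those of $\mu^O$ and $Q_{0,s}$. Lower semicontinuity gives $\KL_\cP(\mu^O\|Q_{0,s})\le b$. The supremum over $\cP$ is $\KL(\mu^O\|Q_{0,s})$, because the partitions generate the $\sigma$-field.
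\end{proof}

\subsection{The probability of escaping the chart}

Let $\mathcal G_\kappa\in\cF_{\kappa-1}$ be the event that all of the following hold:
\begin{itemize}
\item $m<\kappa\le T-n$, and no patient in $[\kappa-m,\kappa-1]$ is audited;
\item fewer than $K$ triggered batches have started before $\kappa$;
\item \eqref{eq:base} holds with $u=t=\kappa$.
\end{itemize}
Its probability is the same under $\PP_\kappa$ and $\PP_\infty$. On any path, at most $4Km\le2B$ times $\kappa$ have an audit in $[\kappa-m,\kappa-1]$, and at most $2mV/\eta=o(B)$ have $V_{\kappa-m,\kappa}>\eta/2$. With Lemma~\ref{lem:cap}, this gives
\begin{equation}\label{eq:good}
\Pbar(\mathcal G_\kappa^c)=O(B/T).
\end{equation}
Let $\mathcal M_\kappa$ be the event that $\mathcal G_\kappa$ holds and no batch starts in $[\kappa,\kappa+n]$. On $\mathcal M_\kappa$, no patient in $[\kappa-m,\kappa+n]$ is audited, and $\psi(\kappa,t)<h$ for $\kappa\le t<\kappa+n$.

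\begin{lemma}\label{lem:escape}
If $0<\zeta<\zeta^*$, then $\Pbar(\mathcal M_\kappa)\le T^{-\zeta+o(1)}$.
\end{lemma}

\begin{proof}
\emph{Step 1: a deterministic dichotomy.} Consider pairs $(s,q)$ with $s\in\cS$ and $0\le q(c)-Q_{0,s}(c)\le2\eta$ on $\cP_T$. Call $(j,\mu,\bar s)$, with $1\le j\le n$ and $\bar s\in\cS$, a \emph{witness} for the pair if
\begin{equation}\label{eq:witness}
j\,\KL(\mu\|P_{1,\bar s})\le\zeta\log T,
\qquad
j\,\KL_{\cP_T}(\mu^O\|q)\le h .
\end{equation}
We claim that for large $T$ no pair has both
\begin{enumerate}
\item[(a)] a witness with $j=n$, and
\item[(b)] a witness with $\|\bar s-s\|\le\eta$ and either $j=n$ or $j\,\mu L\ge(1-\sigma-\zeta)\log T$.
\end{enumerate}
Suppose such pairs exist along a sequence $T\to\infty$. Pass to a subsequence on which their rules converge weakly to some $s_\infty$. Lemma~\ref{lem:compact} applies to the vectors $q$, because $2\eta\sqrt\ell\to0$.

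Since $n/\log T\to\infty$, the witnesses in (a) satisfy that lemma with $a=b=0$. Their limits obey $\mu=P_{1,\bar s}$ and $\mu^O=Q_{0,s_\infty}$. Hence $s_\infty$ is maskable.

The rules $\bar s$ in (b) converge weakly to $s_\infty$. Pass to a subsequence on which $j/\log T\to\lambda\in[0,\infty]$.
\begin{itemize}
\item If $\lambda=\infty$, the same argument shows that $s_\infty$ is blind, so $\zeta(s_\infty)=0$.
\item If $\lambda=0$, then eventually $j<n$ and $jc_0\ge(1-\sigma-\zeta)\log T$. So $\zeta\ge1-\sigma\ge\zeta(s_\infty)$, by \eqref{eq:range}.
\item If $0<\lambda<\infty$, then eventually $j<n$. Since $h/\log T\to1-\beta$, Lemma~\ref{lem:compact} gives a law $\mu$ for which $(\lambda,\mu)$ is feasible in \eqref{eq:zeta} at $s_\infty$, with objective at most $\zeta$.
\end{itemize}
In each case $\zeta(s_\infty)\le\zeta<\zeta^*$. This contradicts $s_\infty\in\cS^*$ and proves the claim.

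\emph{Step 2: histories for which (a) fails.} Condition on a history in $\mathcal G_\kappa$, and consider the pair $(s_\kappa,q_\kappa)$. Split $\mathcal M_\kappa$ according to the count vector of the first $n$ records from $\kappa$ onward. Suppose a piece has conditional probability at least $T^{-\zeta}$, and apply Lemma~\ref{lem:entropy} to it. The resulting $\mu^O$ has cell masses $N_c/n$, so $n\,\KL_{\cP_T}(\mu^O\|q_\kappa)=\psi(\kappa,\kappa+n-1)<h$. This is a witness as in (a). Hence, if (a) fails, $\mathcal M_\kappa$ has conditional probability at most $\Gamma T^{-\zeta}$.

\emph{Step 3: histories for which (b) fails.} Let $J$ be the first $j\ge1$ with $V_{\kappa,\kappa+j}>\eta$, capped at $n$. The rules $s_\kappa,\dots,s_{\kappa+J-1}$ are within $\eta$ of $s_\kappa$. Define the event of a premature reaction,
\[
\mathcal Z_\kappa=\Big\{J<n,\ \sum_{i=\kappa}^{\kappa+J-1}L(W_i)<(1-\sigma-\zeta)\log T\Big\}.
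\]
Split $\mathcal M_\kappa\setminus\mathcal Z_\kappa$ according to $J$ and the count vector of the first $J$ records. Suppose a piece with $J=j$ has conditional probability at least $T^{-\zeta}$. Lemma~\ref{lem:entropy} then gives a witness with $\|\bar s-s_\kappa\|\le\eta$. If $j<n$, then $j\,\mu L$ is the mean of $\sum_{i=\kappa}^{\kappa+j-1}L(W_i)$ on the piece, which is at least $(1-\sigma-\zeta)\log T$. So the witness is as in (b). Hence, if (b) fails, $\mathcal M_\kappa\setminus\mathcal Z_\kappa$ has conditional probability at most $n\Gamma T^{-\zeta}$.

\emph{Step 4: premature reactions are rare.} Because $s_{\kappa+j}$ is $\cF_{\kappa+j-1}$-measurable, so is the event $\{J=j\}$. Applying \eqref{eq:lr} for each $j<n$ gives
\[
\PP_\kappa(\mathcal Z_\kappa)\le T^{1-\sigma-\zeta}\,\PP_\infty(V_{\kappa,\kappa+n}>\eta).
\]
On every path, at most $nV/\eta$ values of $\kappa$ have $V_{\kappa,\kappa+n}>\eta$. Averaging over $\kappa$ gives $\Pbar(\mathcal Z_\kappa)\le n\ell\,T^{-\zeta}$. Together the four steps give $\Pbar(\mathcal M_\kappa)\le(n\Gamma+n\ell)T^{-\zeta}$ for large $T$.
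\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Algorithm~\ref{alg} is admissible for large $T$, by Proposition~\ref{prop:safe}. Changepoints $\kappa\le m$ contribute at most $m$ to $\Ebar D$. Failure of the Hoeffding event in the proof of that proposition contributes $o(1)$. Otherwise $D\le\lceil T/K\rceil+m=T^{1-\beta+o(1)}$, and $D\le n+m$ on $\mathcal G_\kappa\setminus\mathcal M_\kappa$. With \eqref{eq:good},
\begin{equation}\label{eq:delay}
\Ebar D\le T^{o(1)}+T^{1-\beta+o(1)}\,\Pbar(\mathcal M_\kappa).
\end{equation}
If $\zeta^*=0$, bound the probability by one. If $0<\zeta^*<\infty$, use Lemma~\ref{lem:escape} and let $\zeta\uparrow\zeta^*$. If $\zeta^*=\infty$, use it with $\zeta=1$.
\end{proof}

\begin{proof}[Proof of the rest of Theorem~\ref{thm:threshold}]
If $\zeta^*>0$, then \eqref{eq:good} and Lemma~\ref{lem:escape} give $\Pbar(D\le n+m)\to1$. This covers the case of empty $\cS^*$. It remains to show that $\zeta^*=0$ implies $(1-\sigma)\rho^*\le1-\beta$.

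This is immediate if $\cS$ contains a blind rule, so suppose it does not. Take $s_k\in\cS^*$ and feasible $(\lambda_k,\mu_k)$ with objective tending to zero. Along a subsequence, $\lambda_k\to\lambda\in[0,\infty]$. Since $\lambda_kc_0\ge1-\sigma-o(1)$, we have $\lambda>0$. Apply Lemma~\ref{lem:compact} with $\bar s_k=s_k$, $q^k=Q_{0,s_k}$, $a=0$ and $b=(1-\beta)/\lambda$. The limits satisfy $s\in\cS^*$ and $\mu=P_{1,s}$. If $\lambda=\infty$ then $s$ is blind, which is excluded. Therefore
\[
\lambda\,\KL(Q_{1,s}\|Q_{0,s})\le1-\beta,
\qquad
\lambda\,\KL(P_{1,s}\|P_{0,s})=\lambda\,\mu L\ge1-\sigma .
\]
Dividing gives $(1-\sigma)\rho(s)\le1-\beta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
The upper bound follows from Theorem~\ref{thm:main}. For the lower bound, let $0<\beta<g$. The definition of $g$ gives $1-\beta-\zeta^*(\beta)\ge g$. Since $D^*$ is nonincreasing in $B$, either $B\ge T^\beta$ or $D^*(T,B,1)\ge T^{g-o(1)}$. Let $\beta\uparrow g$. The stated range of $g$ follows from \eqref{eq:range}.
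\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
For a nonrandom sequence of rules, the time $J$ in Step~3 is nonrandom, and it equals $n$ for all but $n\ell V$ values of $\kappa$. When $J=n$, split $\mathcal M_\kappa$ as in Step~2. A piece with conditional probability at least $1/T$ yields \eqref{eq:witness} with $\zeta=1$, $j=n$ and $\|\bar s-s_\kappa\|\le\eta$. If this happened for infinitely many $T$, Lemma~\ref{lem:compact} would produce a blind rule. So $\Pbar(\mathcal M_\kappa)\le(\Gamma+n\ell V)/T$ for large $T$. Now use \eqref{eq:delay} and $\sigma<\beta$.
\end{proof}

\section{Proof for log odds shifts}\label{app:logit}

We prove Theorem~\ref{thm:logit}. Replacing $z$ by $-z$ if necessary, take $\delta>0$. All $O(\cdot)$ terms are uniform over $s\in\cS$.

\paragraph{Interior rules are maskable.}
Let $s$ be uniformly separated from $s_-$ and $s_+$. Put
\[
s'=s-\frac{\E\{s(p_\delta-p)\mid X\}}{\Var(p_\delta\mid X)}\,\{p_\delta-\E(p_\delta\mid X)\}.
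\]
Then $\E(s'\mid X)=\E(s\mid X)$ and $\E(s'p_\delta\mid X)=\E(sp\mid X)$. By Assumption~\ref{as:logit}(a), these identities give $Q_{1,s'}=Q_{0,s}$. By (c), $s'-s=O(\delta)$, so $s'\in\cS$ for small $\delta$. Interior rules are dense in $\cS$ in the supremum norm, and $R_s^2$ is continuous in that norm. So the supremum of $R_s^2$ over interior rules is $R^2$.

\paragraph{The information ratio.}
We have $L=\delta S+O(\delta^2)$, with score $S=\one\{A=0\}z(X)(Y-p)$. Let $\bar p(X)=\E(p\mid X,A=0)$ under $P_{0,s}$. Bayes' rule gives
\[
S_1:=\E(S\mid O)=\one\{A=0\}\,z(X)\,v_s(X)\,\frac{Y-\bar p}{\bar p(1-\bar p)} .
\]
Let $S_2=S-S_1$ and $\iota=P_{0,s}S^2$. The identity $v_s(x)=\bar p(1-\bar p)\{1-R_s^2(x)\}$ gives $P_{0,s}S_1^2=(1-R_s^2)\iota$. By (b)--(d), the numbers $\iota$, $R_s^2$ and $1-R_s^2$ are bounded away from zero.

Two laws with densities $1+\delta f_i+O(\delta^2)$ relative to $P$, for bounded $f_1$ and $f_2$, have divergence
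\begin{equation}\label{eq:quad}
\tfrac12\delta^2P(f_1-f_2)^2+O(\delta^3).
\end{equation}
Hence $\rho(s)=1-R_s^2+O(\delta)$, and no rule is blind for small $\delta$. With the previous paragraph, $\rho^*\to1-R^2$.

\paragraph{Reduction to a planar program.}
Let $\Phi=(\Phi_1,\Phi_2)$ consist of $S_1$ and $S_2$ normalized in $L^2(P_{0,s})$. These functions are centered, orthonormal and uniformly bounded. With $\omega=(\sqrt{1-R_s^2},R_s)$ we have $S=\sqrt\iota\,\omega\cdot\Phi$. Define
\begin{equation}\label{eq:planar}
Z(\omega)=\inf\Big\{\max\big[|b-t\omega|^2,\ 1-\sigma-2t\,\omega\cdot b+t^2\big]\ :\ t>0,\ b\in\mathbb R^2,\ b_1^2\le1-\beta\Big\}.
\end{equation}

First fix $s$, $t>0$ and $b$ with $b_1^2<1-\beta$. Take $\lambda=2t^2/(\delta^2\iota)$ and $d\mu=(1+\sqrt{2/\lambda}\,b\cdot\Phi)\,dP_{0,s}$, which is a probability law for small $\delta$. By \eqref{eq:quad},
\[
\lambda\KL(\mu\|P_{0,s})\to|b|^2,\qquad
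\lambda\KL(\mu\|P_{1,s})\to|b-t\omega|^2,\qquad
\lambda\KL(\mu^O\|Q_{0,s})\to b_1^2 .
\]
The difference of the first two divergences is $\mu L$. So $\limsup_{\delta\to0}\zeta(s)\le Z(\omega)$.

Conversely, take any sequence $\delta\to0$, any rules $s=s_\delta$, and feasible pairs $(\lambda,\mu)$ with objective at most one. By \eqref{eq:range}, only such pairs matter. Set $t=\delta\sqrt{\lambda\iota/2}$ and $b=\sqrt{\lambda/2}\,\mu\Phi$. Pinsker's inequality gives
\[
\|\mu-P_{1,s}\|_{\TV}\le(2\lambda)^{-1/2},\qquad
\|\mu^O-Q_{0,s}\|_{\TV}\le(2\lambda)^{-1/2}.
\]
Since $\|Q_{1,s}-Q_{0,s}\|_{\TV}$ is at least a constant times $\delta$, the sequence $t$ is bounded. Since $P_{1,s}\Phi=\delta\sqrt\iota\,\omega+O(\delta^2)$, so is $b$. Pass to a subsequence on which $(t,b,\omega)$ converges. Then
\[
\lambda\,\mu L=\lambda P_{1,s}L+\lambda\delta\,(\mu-P_{1,s})S+O(\delta^2\sqrt\lambda)=2t\,\omega\cdot b-t^2+o(1).
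\]
If $t\to0$, the objective is at least $1-\sigma-o(1)$, and $1-\sigma\ge Z(\omega)$. Otherwise $\lambda\to\infty$. Apply \eqref{eq:dv} with $f=\sqrt{2/\lambda}\,(b-t\omega)\cdot\Phi$ and with $f=\sqrt{2/\lambda}\,b_1\Phi_1$, and expand to second order. This gives
\[
\lambda\KL(\mu\|P_{1,s})\ge|b-t\omega|^2-o(1),
\qquad
\lambda\KL(\mu^O\|Q_{0,s})\ge b_1^2-o(1).
\]
So in both cases the lower limit of the objective is at least $Z$ evaluated at the limiting $\omega$.

\paragraph{Solving the program.}
Let $a=\omega\cdot b$, and let $d$ be the distance from $b$ to the line spanned by $\omega$. The objective in \eqref{eq:planar} equals $(a-t)^2+\max(d^2,1-\sigma-a^2)$. It is at least $1-\sigma$ if $a\le0$. For $a>0$ the best choice is $t=a$. So an objective of at most $x\in[0,1-\sigma)$ is attainable exactly when
\[
\omega_1\sqrt{1-\sigma-x}-\omega_2\sqrt x\le\sqrt{1-\beta}.
\]
Write $x=(1-\sigma)\sin^2\theta$, $\omega_1=\cos\theta_0$ and $1-\beta=(1-\sigma)\cos^2\theta_1$, with all angles in $[0,\pi/2]$. The condition becomes $\theta+\theta_0\ge\theta_1$. Therefore
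\[
Z(\omega)=(1-\sigma)\sin^2\{(\theta_1-\theta_0)_+\}=\big(\omega_1\sqrt{\beta-\sigma}-\omega_2\sqrt{1-\beta}\big)_+^2 .
\]
This is continuous and nonincreasing in $R_s$. The lower bound along arbitrary sequences and the upper bound at interior rules now give the stated limit of $\zeta^*$.

\paragraph{Total cost.}
Take $\sigma=0$ and call that limit $Z_R(\beta)$. The function $1-2\beta-Z_R(\beta)$ is continuous and strictly decreasing. For each $\delta$, the function $1-\beta-\zeta^*(\beta)$ is decreasing. Pointwise convergence therefore implies that $g$ tends to the root of $1-2\beta=Z_R(\beta)$.

If $R^2\ge1/2$, the root is $1/2$. Otherwise put $\Delta=3-2\sqrt2R$ and $\beta=(1-R^2)/\Delta$. Then $1-\beta=(\sqrt2-R)^2/\Delta$, and
\[
Z_R(\beta)=\frac{\{1-R^2-R(\sqrt2-R)\}^2}{\Delta}=\frac{(1-\sqrt2R)^2}{\Delta}=1-2\beta .
\]
This completes the proof. \qed

\end{document}
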